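\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\st}{\;|\;}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\Int}{{\rm int\,}}
\newcommand{\gr}{{\rm gr\,}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Locally Lipschitz Selections of Convex Set-valued Maps from 2-Smooth to 2-Convex Spaces and Multipliers for Set-valued Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
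\maketitle

\begin{abstract}
A proper convex function on a normed space that is bounded above near a point is Lipschitz near that point. We prove a counterpart for selections. Let $f$ be a set-valued map with convex graph and closed values from a normed space $X$ into a uniformly convex Banach space $Z$, whose scalarizations are upper semicontinuous at a point of its domain. Then $f$ has a selection on the interior of its domain with local modulus of continuity $O(\delta_Z^{-1}\circ\rho_X)$, where $\rho_X$ and $\delta_Z$ are the moduli of smoothness and convexity. In particular, the selection is locally Lipschitz whenever $X$ is 2-smooth and $Z$ is 2-convex. Among UMD spaces that contain a complemented copy of their own $\ell_r$-sum, all such maps have locally Lipschitz selections if and only if $X$ has type 2 and $Z$ has cotype 2.

For a 2-smooth perturbation space and a 2-convex image space we deduce that the fundamental duality formula of set-valued optimization holds with a locally Lipschitz family of $\varepsilon$-optimal multipliers, provided that the barrier cone of the optimal value has interior points.
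\end{abstract}

\section{Introduction}

Convex set-valued optimization deals with maps that have a convex graph and take their values in the lattice $\F(Z,C)$ of upper closed subsets of a preordered space $Z$ (see Hamel \cite{Hamel} and the survey \cite{Survey}). Heyde and Schrage \cite{HS} investigated how much of the continuity theory of convex functions survives for such maps. They ordered the usual continuity concepts by strength and proved a fundamental duality formula under the weakest regularity condition among them, upper semicontinuity of all scalarizations. The dual solution in their formula is a family of multipliers, chosen separately for each scalarization.

Several of these concepts are statements about selections. Lattice-boundedness from above asks for a constant local selection, and efficiency asks for a bounded one. Between Banach spaces, lower continuity gives a continuous selection by Michael's theorem \cite{Michael}. The scalar theory goes one step further, from local boundedness to a local Lipschitz condition. For selections, this step decides whether feasible points can follow a perturbation at a linear rate. On the dual side, it decides whether the multipliers can be assembled into one Lipschitz map.

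The step cannot be taken in general. If a linear surjection onto a separable Banach space has a Lipschitz right inverse, then it has a continuous linear one (Godefroy and Kalton \cite{GK}). Accordingly, the general refinements of the Bartle--Graves theorem \cite{BG} provide selections that are calm at one point (Dontchev \cite{Dontchev}) or pointwise Lipschitz on a dense set (Messerschmidt \cite{Mess}). For finite-dimensional values there is a rich theory of Lipschitz selections, with constants depending on the dimension \cite{PY,FS}. In a uniformly convex space one can select the element of least norm, but the usual estimate gives only the H\"older exponent $1/2$, even in Hilbert space. A better modulus, $\delta^{-1}\circ\rho$, is known for the metric projection onto a fixed convex set $A$, that is, for the special map $x\mapsto A-x$ (Bj\"ornest{\aa}l \cite{Bj}; see \cite[Chapter 2]{BL}).

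We show that the modulus $\delta_Z^{-1}\circ\rho_X$ can be achieved, locally in the interior of the domain, for \emph{every} convex map from a normed space $X$ into a uniformly convex Banach space $Z$ that satisfies the regularity condition of \cite{HS}. The constants in the local estimate are absolute. For 2-smooth $X$ and 2-convex $Z$ the selection is locally Lipschitz, and no lattice structure or unconditionality is required. This is a lifting theorem parallel to Maurey's extension theorem for linear operators \cite{Maurey} and to the Lipschitz extension theorem of Ball \cite{Ball} and Naor, Peres, Schramm and Sheffield \cite{NPSS}. We also prove a converse. If $X$ and $Z$ are UMD spaces or superreflexive lattices, each containing a complemented copy of its own $\ell_r$-sum, then Maurey's conditions, type 2 for $X$ and cotype 2 for $Z$, are necessary and sufficient.

From \cite{Ball} we take the idea of reducing a Lipschitz estimate to reversible Markov chains. From \cite{LZ,NPSS} we take the use of forward and backward martingales. Extension theorems average a function along the chain (see also \cite{MN}). For a selection this is not enough, because averaging moves the point at which the value is feasible. Our main device is a single random vector, built from the whole path of the chain, whose mean becomes exactly $v$ when the paths are weighted by the time they spend at $v$.

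Section \ref{sec:basic} fixes the notation and lists the facts we use. Section \ref{sec:sel} identifies the weakest continuity concept with lower continuity for convex maps on Mackey spaces and proves the selection theorem. Section \ref{sec:nec} contains the converse, and Section \ref{sec:dual} treats the duality formula.

\section{Basic concepts and notation}\label{sec:basic}

All spaces are real, Hausdorff and locally convex. Normed spaces have dimension at least two, and $B_E$ is the closed unit ball of $E$. The conjugate exponent of $p$ is $p'$.

Let $C\subseteq Z$ be a closed convex cone whose negative dual cone $C^-$ differs from $\cb{0}$, and put $\F(Z,C)=\cb{A\subseteq Z\st A=\cl(A+C)}$. The choice $C=\cb{0}$ gives all closed sets. A map $f:X\to\F(Z,C)$ is \emph{convex} iff $\gr f=\cb{(x,z)\st z\in f(x)}$ is convex. Its domain is $\dom f=\cb{x\st f(x)\ne\emptyset}$, and its scalarizations are
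\[
\varphi_{(f,z^*)}(x)=\inf_{z\in f(x)}-z^*(z).
\]
A \emph{selection} of $f$ on $U$ is a map $s:U\to Z$ with $s(x)\in f(x)$ for all $x\in U$.

\begin{definition}
At a point $x_0\in\dom f$, the map $f$ is called

(i) \emph{$C^-$-u.s.c.} iff $\varphi_{(f,z^*)}$ is upper semicontinuous at $x_0$ for each $z^*\in C^-\setminus\cb{0}$;

(ii) \emph{lower continuous} (l.c.) iff each open set that meets $f(x_0)$ meets $f(x)$ for all $x$ near $x_0$;

(iii) \emph{efficient} iff some bounded set meets $f(x)$ for all $x$ near $x_0$.
\end{definition}

\begin{proposition}[\cite{HS}, Section 3]\label{prop:HS}
Let $f:X\to\F(Z,C)$ be convex and $x_0\in\dom f$.

(i) If $f$ is efficient at $x_0$, then it is efficient and l.c.\ at every point of $\Int\dom f$.

(ii) If $f$ is l.c.\ at $x_0$, then it is $C^-$-u.s.c.\ at $x_0$, and $(x_0,z)\in\cl\gr f$ implies $z\in f(x_0)$. If in addition $Z$ is normed, then $f$ is efficient at $x_0$.
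\end{proposition}

By the Robinson--Ursescu theorem, a map between Banach spaces with closed convex graph is l.c.\ on the interior of its domain \cite[Section 1.3]{Zal}.

The moduli of smoothness and convexity of a normed space $E$ are
\begin{align*}
\rho_E(t)&=\sup\cb{\tfrac12(\norm{x+h}+\norm{x-h})-1\st \norm{x}=1,\ \norm{h}=t},\\
\delta_E(\varepsilon)&=\inf\cb{1-\tfrac12\norm{x+y}\st\norm{x}=\norm{y}=1,\ \norm{x-y}=\varepsilon}.
\end{align*}
We use the following facts from \cite[Section 1.e]{LT}. The function $\rho_E$ is convex with $\rho_E(0)=0$, the quotient $\delta_E(\varepsilon)/\varepsilon$ is nondecreasing, and
\begin{equation}\label{eq:Lind}
\rho_{E^*}(t)=\sup_{0\le\varepsilon\le2}\big(t\varepsilon/2-\delta_E(\varepsilon)\big).
\end{equation}
Comparison with the moduli of Hilbert space gives
\begin{equation}\label{eq:Nord}
\delta_E(t)\le t^2/4\le\rho_E(t)\le t\qquad(0\le t\le2).
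\end{equation}
For $1<p\le2\le q<\infty$, a Banach space is \emph{$p$-smooth} iff $\rho_E(t)\le ct^p$, and \emph{$q$-convex} iff $\delta_E(\varepsilon)\ge c\varepsilon^q$, for some $c>0$. It is $p$-smooth iff its dual is $p'$-convex, and in this case $E\oplus_2\R$ is $p$-smooth too.

\begin{definition}
For a normed space $X$ and a uniformly convex Banach space $Z$ let
\[
\omega(t)=\omega_{X,Z}(t)=\sup\cb{\varepsilon\in[0,2]\st\delta_Z(\varepsilon)\le\rho_X(t)}.
\]
A map $s$ from an open subset of $X$ into $Z$ is \emph{locally $\omega$-continuous} iff each point has a neighborhood on which $\norm{s(x)-s(x')}\le L\,\omega(\norm{x-x'})$ holds for some $L$.
\end{definition}

Thus $\omega$ is the function $\delta_Z^{-1}\circ\rho_X$ of the introduction. It is nondecreasing and tends to $0$ at $0$. If $X$ is $p$-smooth and $Z$ is $q$-convex, then $\omega(t)\le ct^{p/q}$.

\begin{lemma}\label{lem:omega}
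For $0<t\le2$ we have $\omega(t)\ge t$ and $\rho_{Z^*}\big(2\rho_X(t)/\omega(t)\big)\le\rho_X(t)$.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:Nord}. Put $a=\rho_X(t)$ and $w=\omega(t)$. If $\varepsilon\le w$, then $a\varepsilon/w-\delta_Z(\varepsilon)\le a$. If $w<\varepsilon'\le\varepsilon\le2$, then $\delta_Z(\varepsilon)/\varepsilon\ge\delta_Z(\varepsilon')/\varepsilon'>a/\varepsilon'$. Letting $\varepsilon'\downarrow w$ gives $a\varepsilon/w-\delta_Z(\varepsilon)\le0$. Now apply \eqref{eq:Lind}.
\end{proof}

\section{Continuity concepts and selections}\label{sec:sel}

In \cite{HS} a nonconvex example shows that a $C^-$-u.s.c.\ map need not be l.c. We first settle this implication for convex maps. Recall that $X$ is a \emph{Mackey space} iff every absolutely convex weak$^*$-compact subset of $X^*$ is equicontinuous. All metrizable and all barrelled spaces have this property. The next result extends the classical fact that weakly continuous linear maps on Mackey spaces are continuous.

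\begin{theorem}\label{thm:Mackey}
Let $X$ be a Mackey space and $f:X\to\F(Z,C)$ be convex. If $f$ is $C^-$-u.s.c.\ at $x_0\in\dom f$, then it is l.c.\ at $x_0$. If $X$ is not a Mackey space, this fails for suitable $Z$, $C$ and $f$.
\end{theorem}

\begin{proof}
Fix $z_0\in f(x_0)$ and translate so that $(x_0,z_0)=(0,0)$. The scalarizations with $z^*\in C^-\setminus\cb{0}$ are bounded above near $0$. Hence $\dom f$ is a neighborhood of $0$, and $\varphi_{(f,0)}$ is bounded above near $0$ as well. Let $\gamma$ be a continuous seminorm on $Z$ and $d(x)=\inf_{z\in f(x)}\gamma(z)$. The function $d$ is convex with $d(0)=0$, so $A=\cb{x\st d(x)<1}$ is convex and absorbing. We must show that $A$ is a neighborhood of $0$.

Let $K$ consist of all pairs $(\xi,z^*)$ of linear forms on $X$ and $Z$ with
\[
|z^*|\le\gamma,\qquad \xi(x)+z^*(z)\le1\quad\text{for all }(x,z)\in\gr f.
\]
Continuity of $\xi$ is not required. Since $\xi\le1+d$, the convex set $K$ is pointwise bounded and hence compact for pointwise convergence. If $(\xi,z^*)\in K$, then $z^*\in C^-$ because $C\subseteq f(0)$, and $\xi\le1+\varphi_{(f,z^*)}$. So $\xi$ is continuous after all. The first projection $K_1$ of $K$ is therefore a convex weak$^*$-compact subset of $X^*$ containing $0$. As $K_1\subseteq K_1-K_1$, it is equicontinuous.

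Let $\bar x\notin A$. The Hahn--Banach theorem gives a linear form $\xi$ with $\xi\le1$ on $A$ and $\xi(\bar x)\ge1$. For $x\in\dom f$ we have $x/(1+d(x))\in A$. Thus the sublinear function $(x,z)\mapsto\gamma(z)-\xi(x)$ is at least $-1$ on $\gr f$. By the Mazur--Orlicz theorem it has a linear minorant with the same infimum over this convex set. The minorant has the form $-\xi(x)-z^*(z)$ with $|z^*|\le\gamma$, so $\xi\in K_1$. Consequently $A$ contains the neighborhood $\cb{x\st\xi(x)<1\text{ for all }\xi\in K_1}$ of $0$.

If $X$ is not a Mackey space, let $Z$ be $X$ with its Mackey topology, $C=\cb{0}$ and $f(x)=\cb{x}$.
\end{proof}

Next we prepare the selection theorem. Let $V$ be a finite set with a strictly positive probability vector $\pi$. Let $\kappa_{vu}\ge0$, $v\ne u$, be rates satisfying $\pi_v\kappa_{vu}=\pi_u\kappa_{uv}$, and let $(W_t)_{t\ge0}$ be the continuous-time Markov chain with these rates. We write $\E_v$ when the chain starts at $v$ and $\E_\pi=\sum_v\pi_v\E_v$. Let $\tau$ be an independent exponential time with mean $1$. For a function $g$ on $V$ put
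\[
I(g)=\int_0^\tau g(W_t)\,dt=\sum_v\ell_v\,g(v),
\]
where $\ell_v$ is the time spent at $v$ before $\tau$. For a process $(F_t)$ determined by the chain, Fubini's theorem gives
\begin{equation}\label{eq:exp}
\E_v\int_0^\tau F_t\,dt=\int_0^\infty e^{-t}\,\E_vF_t\,dt=\E_vF_\tau
\end{equation}
whenever these integrals converge absolutely.

A family $(\eta_{vu})_{v\ne u}$ in a normed space $E$ is called \emph{admissible} iff
\[
\eta_{vu}=-\eta_{uv},\qquad\norm{\eta_{vu}}\le2,\qquad\sum_u\kappa_{vu}\,\rho_E(\norm{\eta_{vu}})\le1\quad\text{for all }v.
\]

\begin{lemma}\label{lem:mart}
Let $\eta$ be admissible and $b(v)=\sum_u\kappa_{vu}\eta_{vu}$. Let $J_t$ be the sum of the vectors $\eta_{vu}$ over all jumps $v\to u$ up to time $t$, and let $N_t=J_t-\int_0^tb(W_s)\,ds$. Then
\[
\E_vN_\tau=0,\qquad\E_v\norm{N_\tau}^2\le36\quad(v\in V),\qquad\E_\pi\norm{I(b)}^2\le36.
\]
\end{lemma}

\begin{proof}
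The process $N$ is a compensated sum of jumps, hence a martingale. It has finite-dimensional range, and $N_\tau$ has moments of all orders because the rates are bounded. This gives the first claim.

Put $\Phi(m)=(\norm{m}-1)_+^2$. Let $j$ be any norming functional of $m$, and let $\norm{h}\le2$. If $\norm{m}>1$, convexity of $\rho_E$ yields
\[
\norm{m+h}-\norm{m}-j(h)\le\norm{m+h}+\norm{m-h}-2\norm{m}\le2\rho_E(\norm{h}).
\]
The derivative of $a\mapsto(a-1)_+^2$ is $2$-Lipschitz, and $\norm{h}^2\le4\rho_E(\norm{h})$ by \eqref{eq:Nord}. Hence, for every $m$,
\[
\Phi(m+h)-\Phi(m)\le2\sqrt{\Phi(m)}\,j(h)+4\big(\sqrt{\Phi(m)}+1\big)\rho_E(\norm{h}).
\]
Given $m$ and $v$, we can choose $j$ so that the one-sided directional derivative $\Phi'(m;-b(v))$ equals $-2\sqrt{\Phi(m)}\,j(b(v))$. The linear terms then cancel, and we get
\[
\Phi'(m;-b(v))+\sum_u\kappa_{vu}\big(\Phi(m+\eta_{vu})-\Phi(m)\big)\le4\sqrt{\Phi(m)}+4.
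\]
The left side is the drift of $\Phi(N_t)$ when $(W_t,N_t)=(v,m)$. By Dynkin's formula and \eqref{eq:exp}, the number $y=(\E_v\Phi(N_\tau))^{1/2}$ satisfies
\[
y^2\le4\,\E_v\sqrt{\Phi(N_\tau)}+4\le4y+4.
\]
So $y\le5$, and the second claim follows from $\norm{m}\le1+\sqrt{\Phi(m)}$.

When the chain starts from $\pi$, reversing the path on $[0,\tau]$ preserves its law. Reversal fixes $I(b)$ and changes the sign of $J_\tau$. Thus $-J_\tau-I(b)$ has the same law as $N_\tau=J_\tau-I(b)$. The average of these two vectors is $-I(b)$, which proves the last claim.
\end{proof}

The following lemma provides the random vector mentioned in the introduction. Put $R=8+\sqrt2$.

\begin{lemma}\label{lem:Xi}
Let $X$ be normed and $V\subseteq B_X$, and suppose that $\sum_u\kappa_{vu}\rho_X(\norm{u-v})\le1$ for all $v\in V$. Then there is a random vector $\Xi$ in the linear span of $V$ such that $\E_\pi\norm{\Xi}^2\le R^2/4$ and
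\[
\E_\pi[\ell_v\,\Xi]=\pi_v\,v,\qquad\E_\pi[\ell_v\norm{\Xi}]\le\pi_vR\qquad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:mart} to $\eta_{vu}=u-v$, for which $J_t=W_t-W_0$. With $g(v)=v-b(v)$ we have
\[
I(g)=W_0+N_\tau+\int_0^\tau W_t\,dt-W_\tau.
\]
From \eqref{eq:exp}, Lemma \ref{lem:mart} and $\E\tau^2=2$ we obtain
\begin{equation}\label{eq:Ig}
\E_vI(g)=v,\qquad\big(\E_v\norm{I(g)}^2\big)^{1/2}\le1+6+\sqrt2+1=R.
\end{equation}
Set $\Xi=I(g)/2$. The bound for $\E_\pi\norm{\Xi}^2$ is immediate.

Let $H$ be continuous and of at most linear growth. Writing the value of $\tau$ as $t+t'$, we have
\[
\E_\pi[\ell_vH(I(g))]=\int_0^\infty\!\!\int_0^\infty e^{-t-t'}\,\E_\pi\Big[1_{\cb{W_t=v}}\,H\Big(\int_0^{t+t'}g(W_s)\,ds\Big)\Big]dt\,dt'.
\]
Given $W_t=v$, the path after $t$ and the reversed path before $t$ are independent, and both are distributed like the chain started at $v$. Therefore
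\[
\E_\pi[\ell_vH(I(g))]=\pi_v\,\E H(I'+I''),
\]
where $I'$ and $I''$ are independent copies of $I(g)$ for the chain started at $v$. Take $H(x)=x/2$ and $H(x)=\norm{x}/2$ and use \eqref{eq:Ig}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $X$ be a normed space, $Z$ a uniformly convex Banach space, $f:X\to\F(Z,C)$ convex and $z_0\in f(x_0)$. Suppose that $r,M>0$ satisfy
\[
f(x)\cap(z_0+MB_Z)\ne\emptyset\quad\text{whenever }\norm{x-x_0}\le r.
\]
Then $f$ has a selection $s$ on $x_0+\frac r{10}B_X$ with $s(x_0)=z_0$ and
\[
\norm{s(x)-s(x')}\le10M\,\omega_{X,Z}\Big(\frac{10\norm{x-x'}}r\Big)
\]
for all $x,x'$ in this ball.
\end{theorem}

\begin{proof}
After translating and rescaling we have $x_0=0$, $z_0=0$, $r=10$ and $M=1$.

\emph{Step 1: a homogeneous auxiliary map.} For $\norm{x}<10$ let $m(x)$ be the element of least norm in $f(x)$. The function $d=\norm{m(\cdot)}$ is convex and bounded by $1$, so it is continuous. We have $\norm{m(x)+m(x')}\ge2d((x+x')/2)$, and uniform convexity shows that $m$ is continuous. Since $R<10$, we can define a continuous map $\Omega:X\to Z$ by
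\[
\Omega(0)=0,\qquad\Omega(x)=\frac{\norm{x}}R\,m\Big(\frac{Rx}{\norm{x}}\Big).
\]
It satisfies
\begin{equation}\label{eq:Omega}
\norm{\Omega(x)}\le\frac{\norm{x}}R,\qquad(x,\Omega(x))\in\frac{\norm{x}}R\,\gr f.
\end{equation}

\emph{Step 2: a selection adapted to given weights.} Let $V\subseteq B_X$ be finite with at least two points. Let $\mu=(\mu_{vu})$ be a symmetric, strictly positive probability vector on the ordered pairs of distinct points of $V$. Put
\[
d_{vu}=\norm{v-u},\qquad\pi_v=\sum_u\mu_{vu},\qquad\kappa_{vu}=\frac{\mu_{vu}}{\pi_v\,\rho_X(d_{vu})}.
\]
These rates are reversible with respect to $\pi$, and $\sum_u\kappa_{vu}\rho_X(d_{vu})=1$. Take $\Xi$ from Lemma \ref{lem:Xi} and define
\[
s_v=\frac1{\pi_v}\,\E_\pi[\ell_v\,\Omega(\Xi)]\qquad(v\in V).
\]
Then $\norm{s_v}\le1$ by \eqref{eq:Omega} and Lemma \ref{lem:Xi}. Let $\phi$ be a continuous linear form on $X\times Z$ with $\phi\le c$ on $\gr f$. Since $(0,0)\in\gr f$, we have $c\ge0$, and so
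\[
\phi(v,s_v)=\frac1{\pi_v}\E_\pi\big[\ell_v\,\phi(\Xi,\Omega(\Xi))\big]\le\frac c{\pi_vR}\,\E_\pi[\ell_v\norm{\Xi}]\le c.
\]
Hence $(v,s_v)\in\cl\gr f$. As $f$ is efficient at $v$, Proposition \ref{prop:HS} gives $s_v\in f(v)$.

\emph{Step 3: the weighted estimate.} Choose unit functionals $z^*_{vu}=-z^*_{uv}$ with $z^*_{vu}(s_v-s_u)=\norm{s_v-s_u}$ and put
\[
\eta_{vu}=\frac{2\rho_X(d_{vu})}{\omega(d_{vu})}\,z^*_{vu},\qquad b(v)=\sum_u\kappa_{vu}\eta_{vu}.
\]
By Lemma \ref{lem:omega} and \eqref{eq:Nord}, the family $\eta$ is admissible in $Z^*$ for the same chain. The symmetry of $\mu$ and the definition of $s_v$ give
\[
\sum_{v\ne u}\mu_{vu}\frac{\norm{s_v-s_u}}{\omega(d_{vu})}
=\sum_{v\ne u}\frac{2\mu_{vu}}{\omega(d_{vu})}z^*_{vu}(s_v)
=\sum_v\pi_v\langle b(v),s_v\rangle
=\E_\pi\langle I(b),\Omega(\Xi)\rangle.
\]
We have $\E_\pi\norm{I(b)}^2\le36$ by Lemma \ref{lem:mart}, and $\E_\pi\norm{\Omega(\Xi)}^2\le1/4$ by Lemma \ref{lem:Xi} and \eqref{eq:Omega}. The Cauchy--Schwarz inequality yields
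\begin{equation}\label{eq:mean}
\sum_{v\ne u}\mu_{vu}\frac{\norm{s_v-s_u}}{\omega(d_{vu})}\le3.
\end{equation}

\emph{Step 4: removing the weights.} The set $\prod_{v\in V}(f(v)\cap B_Z)$ is convex and weakly compact, because $Z$ is reflexive. The left side of \eqref{eq:mean} is convex and weakly lower semicontinuous in $(s_v)$, and it is affine in $\mu$. By the minimax theorem \cite[Section 2.10]{Zal}, one element of this set satisfies \eqref{eq:mean} for all $\mu$. For that element, $\norm{s_v-s_u}\le3\omega(d_{vu})$ holds for every pair.

Each of these inequalities defines a closed subset of $\prod_{x\in B_X}(f(x)\cap B_Z)$, which is compact in the product of the weak topologies. We have just shown that these subsets have the finite intersection property. So there is a selection $\bar s:B_X\to B_Z$ with
\[
\norm{\bar s(x)-\bar s(x')}\le3\omega(\norm{x-x'})\qquad(x,x'\in B_X).
\]

\emph{Step 5: the prescribed value.} Put $s(0)=0$ and $s(x)=\norm{x}\bar s(x/\norm{x})$ for $0<\norm{x}\le1$. This is a selection, since $\gr f$ is convex and contains the origin. Let $x\neq x'$ be nonzero points of $B_X$, $a=\norm{x}$ and $t=\norm{x-x'}$. The segment from $x/\norm{x}$ to $x'/\norm{x'}$ has length at most $2t/a$. Dividing it into $\lceil2/a\rceil$ equal parts, we get
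\[
\norm{s(x)-s(x')}\le t+3a\lceil2/a\rceil\,\omega(t)\le10\,\omega(t).
\]
Finally, $\norm{s(x)-s(0)}\le\norm{x}\le\omega(\norm{x})$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $X$ be a normed space, $Z$ a uniformly convex Banach space, $f:X\to\F(Z,C)$ convex and $x_0\in\dom f$. The following statements are equivalent.

(i) $f$ is $C^-$-u.s.c.\ at $x_0$.

(ii) $f$ is l.c.\ at $x_0$.

(iii) $f$ is efficient at $x_0$.

(iv) $x_0\in\Int\dom f$, and for each $z_0\in f(x_0)$ there is a locally $\omega_{X,Z}$-continuous selection $s$ of $f$ on $\Int\dom f$ with $s(x_0)=z_0$.

If $X$ is $p$-smooth and $Z$ is $q$-convex, the selection in (iv) is locally H\"older with exponent $p/q$. For $p=q=2$ it is locally Lipschitz.
\end{theorem}

\begin{proof}
Theorem \ref{thm:Mackey} and Proposition \ref{prop:HS} give the equivalence of (i), (ii) and (iii). Clearly (iv) implies (ii).

Assume (iii). Then $x_0\in\Int\dom f$, and $f$ is efficient throughout this set. By Theorem \ref{thm:main} we can cover it by open balls, each carrying a bounded selection with modulus at most a multiple of $\omega$. The factor inside $\omega$ is removed by subdividing segments. We take one ball centered at $x_0$, with a selection through $z_0$, and let all other balls miss $x_0$. Now combine the selections by a locally finite, locally Lipschitz partition of unity. The result is a selection because the values of $f$ are convex. It is locally $\omega$-continuous because $t\le\omega(t)$ for $t\le2$.
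\end{proof}

For a convex map from a 2-smooth to a 2-convex space, the relations at a point of the domain are therefore as follows.
\[
\begin{array}{ccccc}
\text{lattice-bounded above}&\Longrightarrow&\text{Lipschitz local selection}&&\\[3pt]
&&\Updownarrow&&\\[3pt]
\text{efficient}&\Longleftrightarrow&\text{l.c.}&\Longleftrightarrow&C^-\text{-u.s.c.}
\end{array}
\]
For closed graphs we obtain a Lipschitz form of the Robinson--Ursescu and Bartle--Graves theorems.

\begin{corollary}\label{cor:RU}
Let $X$ be 2-smooth and $Z$ be 2-convex, and let $f:X\to\F(Z,\cb{0})$ have a closed convex graph. Then $f$ has a locally Lipschitz selection on $\Int\dom f$. If $\gr f$ is a cone and $\dom f=X$, then $f$ has a positively homogeneous Lipschitz selection on $X$.
\end{corollary}

\begin{proof}
The Robinson--Ursescu theorem makes Theorem \ref{thm:equiv} applicable. For the second claim, extend the selection of Step 5 above, with $(x_0,z_0)=(0,0)$, by homogeneity.
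\end{proof}

\section{Necessity of the geometric assumptions}\label{sec:nec}

In this section $X$ and $Z$ are Banach spaces and $(\epsilon_i)$ are independent uniform signs. A finite sequence $(h_i)$ of nonzero vectors is \emph{normalized} iff $\E\norm{\sum_i\epsilon_ih_i}^2=1$. A space has \emph{type 2} iff $\sum_i\norm{h_i}^2$ is bounded away from $0$ over all normalized sequences. It has \emph{cotype 2} iff this sum is bounded above.

We use the following known results.

(a) A superreflexive space has an equivalent uniformly smooth norm, and $\ell_r(E)$ is uniformly convex if $E$ is and $1<r<\infty$ (see \cite{PisierBook}).

(b) If $E$ is superreflexive and $1<r<\infty$, the projections $u\mapsto\sum_i\epsilon_i\E[\epsilon_iu]$ on $L_r(\cb{\pm1}^m;E)$ are bounded uniformly in $m$. Consequently, $E$ has type 2 iff $E^*$ has cotype 2 \cite{PisierK}.

(c) Spaces with unconditional martingale differences (UMD spaces) are superreflexive. Let $E$ be a UMD space or a superreflexive Banach lattice. If $E$ has type 2, it has an equivalent 2-smooth norm. If it has cotype 2, it has an equivalent 2-convex norm (see \cite{PisierBook} and \cite[Section 1.f]{LT}).

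\begin{definition}
A Banach space $E$ has \emph{property (S)} iff it contains a complemented isomorphic copy of $\ell_r(E)$ for some $1<r<\infty$.
\end{definition}

For $1<p<\infty$, examples are $\ell_p$, $L_p[0,1]$, the Schatten class $S_p$ (use block diagonal operators), and $L_p([0,1];E)$ for any $E$. Property (S) passes to the dual space.

The last part of the next proof is an averaging argument on the discrete cube of the kind introduced by Enflo \cite{Enflo}; compare \cite{Naor} for obstructions to H\"older extension.

\begin{proposition}\label{prop:ex}
Let $X$ and $Z$ have property (S), let $X$ be superreflexive, and let $0<\alpha\le1$. Suppose that there are normalized sequences $(h_{n,i})_{i\le m_n}$ in $X$ and $(z_{n,i})_{i\le m_n}$ in $Z$ with
\begin{equation}\label{eq:bad}
\min_{i\le m_n}\frac{\norm{z_{n,i}}}{\norm{h_{n,i}}^\alpha}\longrightarrow\infty\qquad(n\to\infty).
\end{equation}
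Then there is a closed, bounded, absolutely convex set $G\subseteq X\times Z$ with the following properties. Its projection to $X$ is a neighborhood of $0$, and no $\alpha$-H\"older map from a ball of $X$ into $Z$ has its graph in a multiple of $G$.
\end{proposition}

\begin{proof}
Let $r$ and $\tilde r$ be the exponents in (S) for $X$ and $Z$. Renorm $X$ to be uniformly smooth. Rescale the sequences so that $\sum_i\epsilon_ih_{n,i}$ has norm $1$ in $E_n=L_r(\cb{\pm1}^{m_n};X)$ and $\sum_i\epsilon_iz_{n,i}$ has norm $1$ in $L_{\tilde r}(\cb{\pm1}^{m_n};Z)$. By Kahane's inequality, \eqref{eq:bad} is preserved.

The $\ell_r$-sum of the spaces $E_n$ is isometric to $\ell_r(X)$. So there are operators $A_n:E_n\to X$ and $P_n:X\to E_n$ with
\[
P_nA_n={\rm id},\qquad\sup_n\norm{A_n}<\infty,\qquad\sum_n\norm{P_nx}^r\le\norm{x}^r.
\]
Let $F_n$ be $\R^{m_n}$ with the norm $\norm{y}=\norm{\sum_i\epsilon_iy_iz_{n,i}}_{L_{\tilde r}}$. The contraction principle gives
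\begin{equation}\label{eq:Fn}
\max_i|y_i|\norm{z_{n,i}}\le\norm{y}\le\max_i|y_i|.
\end{equation}
Let $F$ be the $\ell_{\tilde r}$-sum consisting of the families $y=(y_{k,n})_{k,n\ge1}$ with $y_{k,n}\in F_n$. It embeds isomorphically into $Z$, so it suffices to construct $G$ in $X\times F$.

Fix $n$ and omit it from the notation for a moment. Let $u\in E_n^*=L_{r'}(\cb{\pm1}^{m_n};X^*)$ be the norming functional of $\sum_i\epsilon_ih_i$. Put $h_i^*=\E[\epsilon_iu]$ and $\nu_i=h_i^*(h_i)$, so that $\sum_i\nu_i=1$. For a set $D$ of indices, let $u_D$ arise from $u$ by reversing the signs $\epsilon_i$ with $i\in D$. Then
\[
\norm{u_D}=1,\qquad\Big\langle u_D,\sum_i\epsilon_ih_i\Big\rangle=1-2\nu(D).
\]
It follows that $\nu$ is a probability vector and that $\norm{u+u_D}\ge2-2\nu(D)$. All the spaces $E_n^*$ embed isometrically into the uniformly convex space $\ell_{r'}(X^*)$. So $\norm{u-u_D}$ is small when $\nu(D)$ is small, uniformly in $n$. Applying the projection in (b) to $u-u_D$, we obtain
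\[
\Big\|\sum_{i\in D}\epsilon_ih_i^*\Big\|_{E_n^*}\le\theta(\nu(D)),
\]
where $\theta$ is nondecreasing, bounded, independent of $n$, and tends to $0$ at $0$.

Define $T_n:X\to\R^{m_n}$ by $(T_nx)_i=\nu_i^{-1}\langle\epsilon_ih_i^*,P_nx\rangle$ if $\nu_i>0$, and $(T_nx)_i=0$ otherwise. The last estimate is unaffected by changing the signs of the $h_i^*$. Therefore
\begin{equation}\label{eq:ui}
\sum_{i\in D}\nu_i|(T_nx)_i|\le\theta(\nu(D))\norm{P_nx}.
\end{equation}
Write $|y|_n=\sum_i\nu_i|y_i|$ and $\Theta=\theta(1)$. For $k\ge1$ choose $t_k\ge\Theta$ with $\theta(\Theta/t_k)\le1/k$. Put $\beta_k=2^kt_k(k\Theta)^r$ and
\[
G=\cb{(x,y)\in B_X\times B_F\st|T_nx-\beta_ky_{k,n}|_n\le1/k\text{ for all }k,n}.
\]
This set is closed, bounded and absolutely convex.

Let $x\in B_X$. If $|T_nx|_n\le1/k$, put $y_{k,n}=0$. By \eqref{eq:ui}, for each $k$ at most $(k\Theta)^r$ indices $n$ remain. For these, let $\beta_ky_{k,n}$ be $T_nx$ with all coordinates of modulus greater than $t_k$ replaced by $0$. The replaced coordinates have $\nu$-measure at most $\Theta/t_k$, so the error is at most $1/k$ by \eqref{eq:ui}. Moreover, $\sum_{k,n}\norm{y_{k,n}}\le1$ by \eqref{eq:Fn}. Thus $(x,y)\in G$, and $G$ projects onto $B_X$.

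Now let $s$ be defined on a ball with center $\bar x$, and let its graph lie in $\lambda G$ with $\lambda>0$. Choose $a>0$, independently of $n$, such that the ball contains all the points
\[
x_\sigma=\bar x+aA_n\Big(\sum_i\sigma_i\epsilon_ih_{n,i}\Big),\qquad\sigma\in\cb{\pm1}^{m_n}.
\]
Fix $k\ge2\lambda/a$. We have $(T_nx_\sigma)_i=(T_n\bar x)_i+a\sigma_i$ whenever $\nu_i>0$. Averaging over $\sigma$ gives
\[
\beta_k\sum_i\nu_i\,\E_\sigma\big[\sigma_i\,(s_{k,n}(x_\sigma))_i\big]\ge a-\frac\lambda k\ge\frac a2.
\]
Hence there are an index $i$ and sign vectors $\sigma,\sigma'$, differing only at $i$, for which the $i$th coordinates of $s_{k,n}(x_\sigma)$ and $s_{k,n}(x_{\sigma'})$ differ by at least $a/\beta_k$. Using \eqref{eq:Fn}, we get
\[
\norm{s(x_\sigma)-s(x_{\sigma'})}\ge\frac a{\beta_k}\norm{z_{n,i}},\qquad\norm{x_\sigma-x_{\sigma'}}\le2a\norm{A_n}\norm{h_{n,i}}.
\]
As $a$ and $k$ do not depend on $n$, \eqref{eq:bad} shows that $s$ is not $\alpha$-H\"older.
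\end{proof}

\begin{theorem}\label{thm:char}
Let each of $X$ and $Z$ be a UMD space or a superreflexive Banach lattice, and let both have property (S). The following statements are equivalent.

(i) For every cone $C$, each convex $f:X\to\F(Z,C)$ that is $C^-$-u.s.c.\ at some point of its domain has a locally Lipschitz selection on $\Int\dom f$.

(ii) Each $f:X\to\F(Z,\cb{0})$ with closed convex graph and $\Int\dom f\ne\emptyset$ has a Lipschitz selection on some ball.

(iii) $X$ has type 2 and $Z$ has cotype 2.
\end{theorem}

\begin{proof}
By (c) and Theorem \ref{thm:equiv}, (iii) implies (i). By the Robinson--Ursescu theorem and Proposition \ref{prop:HS}, (i) implies (ii).

If $X$ does not have type 2, there are normalized sequences $(h_{n,i})_i$ with $c_n=(\sum_i\norm{h_{n,i}}^2)^{1/2}\to0$. Put $z_{n,i}=c_n^{-1}\norm{h_{n,i}}z$ for a unit vector $z\in Z$. If $Z$ does not have cotype 2, there are normalized sequences $(z_{n,i})_i$ with $c_n=(\sum_i\norm{z_{n,i}}^2)^{1/2}\to\infty$. Put $h_{n,i}=c_n^{-1}\norm{z_{n,i}}h$ for a unit vector $h\in X$. In both cases \eqref{eq:bad} holds with $\alpha=1$, and the map with graph $G$ violates (ii).
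\end{proof}

The H\"older exponent in Theorem \ref{thm:equiv} is sharp for all $p$ and $q$.

\begin{corollary}
Let $1<p,q<\infty$. Let $X$ be one of $\ell_p$, $L_p[0,1]$, $S_p$, and let $Z$ be one of $\ell_q$, $L_q[0,1]$, $S_q$. Then every map from $X$ to $Z$ with closed convex graph has a selection on the interior of its domain that is locally H\"older with exponent
\[
\min(p,2)/\max(q,2).
\]
This is false for every larger exponent.
\end{corollary}

\begin{proof}
Put $p_0=\min(p,2)$ and $q_0=\max(q,2)$. The space $X$ is $p_0$-smooth and $Z$ is $q_0$-convex \cite{LT,TJ}, so Theorem \ref{thm:equiv} applies. Exponents above $1$ fail for nonzero linear maps. Take $n$ equal vectors, or $n$ disjointly supported vectors of equal norm (diagonal operators in a Schatten class). This gives normalized sequences with $\norm{h_{n,i}}=n^{-1/p_0}$ and $\norm{z_{n,i}}=n^{-1/q_0}$. They satisfy \eqref{eq:bad} whenever $p_0/q_0<\alpha\le1$.
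\end{proof}

\begin{remark}
For general superreflexive spaces with (S), the proof of Theorem \ref{thm:char} shows that type 2 and cotype 2 are necessary, while equivalent 2-smooth and 2-convex norms are sufficient. We do not know the exact condition in this generality. Our results make no assertion at boundary points of the domain.
\end{remark}

\section{The fundamental duality formula with Lipschitz multipliers}\label{sec:dual}

Now $X$ is a locally convex space, and $Y$ and $Z$ are Banach spaces. For a convex map $f:X\times Y\to\F(Z,C)$ let $f_X(y)=\cl\bigcup_{x\in X}f(x,y)$. Thus $f_X(0)$ is the optimal value of the unperturbed problem. Put
\[
h(z^*)=\sup_{z\in f_X(0)}z^*(z),\qquad\sigma(y^*,z^*)=\sup_{(x,y,z)\in\gr f}\big(y^*(y)+z^*(z)\big).
\]
The set $\dom h=\cb{z^*\st h(z^*)<\infty}$ is the barrier cone of $f_X(0)$. It lies in $C^-$ if $f_X(0)\neq\emptyset$. For $z^*\in C^-\setminus\cb{0}$, the negative conjugate of \cite{Hamel} is
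\[
(-f^*)((0,y^*),z^*)=\cb{z\in Z\st z^*(z)\le\sigma(y^*,z^*)}.
\]
We call $f$ \emph{regular} iff there is an $x_0$ such that $(x_0,0)\in\dom f$ and $f(x_0,\cdot)$ is $C^-$-u.s.c.\ at $0$.

\begin{theorem}[\cite{HS}, Theorem 4.4 and its proof]\label{thm:HS}
Let $f$ be convex and regular. Then $h(z^*)=\min_{y^*\in Y^*}\sigma(y^*,z^*)$ for every $z^*\in\dom h$. If $y^*_{z^*}$ denotes a minimizer, then
\[
f_X(0)=\bigcap_{z^*\in\dom h\setminus\cb{0}}(-f^*)((0,y^*_{z^*}),z^*).
\]
\end{theorem}

Exact minimizers cannot be chosen continuously, even in finite dimensions.

\begin{example}\label{ex:polar}
Let $Y$ and $Z$ be reflexive and $C=\cb{0}$. Let $G\subseteq Z^*\times Y^*$ be closed, bounded and absolutely convex, and let its projection to $Z^*$ be a neighborhood of $0$. Define
\[
f(x,y)=\cb{z\st z^*(z)+y^*(y)\le1\text{ for all }(z^*,y^*)\in G}.
\]
This map is convex. It is regular because $0\in f(x,y)$ for small $y$. The set $f_X(0)$ is bounded, and $\sigma$ is the gauge of $G$ by the bipolar theorem.

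In particular, let $Y=Z=\R^2$ and $e\in Y^*\setminus\cb{0}$. Let $G$ be the absolutely convex hull of $\cb{((\cos t,\sin t),e)\st0\le t\le\pi}$. For $z^*$ on the unit circle, the only minimizer is $e$ if $z_2^*>0$ and $-e$ if $z_2^*<0$.
\end{example}

An arbitrarily small tolerance removes this obstruction, and the duality formula remains exact.

\begin{theorem}\label{thm:dual}
Let $Y$ be $p$-smooth and $Z$ be $q$-convex. Let $f:X\times Y\to\F(Z,C)$ be convex and regular, and suppose that $Q=\Int\dom h$ is nonempty. Then for every $\varepsilon>0$ there is a map $\Lambda:Q\to Y^*$, locally H\"older with exponent $q'/p'$, such that
\begin{equation}\label{eq:eps}
h(z^*)\le\sigma(\Lambda(z^*),z^*)\le h(z^*)+\varepsilon\qquad(z^*\in Q)
\end{equation}
and
\begin{equation}\label{eq:formula}
f_X(0)=\bigcap_{z^*\in Q\setminus\cb{0}}(-f^*)((0,\Lambda(z^*)),z^*).
\end{equation}
For $p=q=2$ the map $\Lambda$ is locally Lipschitz. If $f_X(0)$ is a translate of a cone, one can take $\varepsilon=0$.
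\end{theorem}

\begin{proof}
By Theorem \ref{thm:equiv}, $f(x_0,\cdot)$ is efficient at $0$. So there are $r,M>0$ with $f(x_0,y)\cap MB_Z\ne\emptyset$ for $\norm{y}\le r$. This gives
\begin{equation}\label{eq:coerc}
\sigma(y^*,z^*)\ge r\norm{y^*}-M\norm{z^*}.
\end{equation}
On $Z^*\oplus_2\R$ consider the map $F(z^*,t)=\cb{y^*\st\sigma(y^*,z^*)\le t}$. It has a closed convex graph. By Theorem \ref{thm:HS} its domain contains the epigraph of $h$. The function $h$ is convex and lower semicontinuous, hence locally Lipschitz on $Q$. So each point $(z^*,h(z^*)+\varepsilon)$ with $z^*\in Q$ lies in $\Int\dom F$, and $F$ is efficient there by \eqref{eq:coerc}.

The space $Z^*\oplus_2\R$ is $q'$-smooth and $Y^*$ is $p'$-convex. Theorem \ref{thm:equiv} provides a selection $s$ of $F$ on $\Int\dom F$ that is locally H\"older with exponent $q'/p'$. Then $\Lambda(z^*)=s(z^*,h(z^*)+\varepsilon)$ has the same regularity and satisfies \eqref{eq:eps}. If $f_X(0)$ is a cone with vertex $\bar z$, then $h(z^*)=z^*(\bar z)$ on $Q$. In this case we apply Theorem \ref{thm:equiv} directly to the convex map $z^*\mapsto F(z^*,z^*(\bar z))$ and obtain \eqref{eq:eps} with $\varepsilon=0$.

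The inclusion $\subseteq$ in \eqref{eq:formula} follows from the first inequality in \eqref{eq:eps}. Conversely, let $z\notin f_X(0)$. Separation gives some $z^*$ with $z^*(z)>h(z^*)$. Adding a small element of $Q$, we may assume that $z^*\in Q$, because $h$ is sublinear. Multiplying by a large positive number, we may assume that $z^*(z)>h(z^*)+\varepsilon$. Then $z^*\ne0$, and \eqref{eq:eps} shows that $z\notin(-f^*)((0,\Lambda(z^*)),z^*)$.
\end{proof}

\begin{remark}
The assumption $Q\ne\emptyset$ holds, for instance, if $\Int C^-\ne\emptyset$ and $f_X(0)\subseteq D+C$ for a bounded set $D$. Neither $C$ nor $\gr f$ needs to have interior points.
\end{remark}

The geometric condition for Lipschitz multipliers is the same as the one for Lipschitz selections.

\begin{corollary}
Let each of $Y$ and $Z$ be a UMD space or a superreflexive Banach lattice, and let both have property (S). Then $Y$ has type 2 and $Z$ has cotype 2 if and only if a locally Lipschitz map $\Lambda$ with \eqref{eq:eps} exists for every $C$, every convex regular $f$ with $Q\ne\emptyset$, and every $\varepsilon>0$.
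\end{corollary}

\begin{proof}
If $Y$ has type 2 and $Z$ has cotype 2, use (c) and Theorem \ref{thm:dual}. Otherwise, by (b), either $Z^*$ does not have type 2 or $Y^*$ does not have cotype 2. As in the proof of Theorem \ref{thm:char}, Proposition \ref{prop:ex} applies to the pair $(Z^*,Y^*)$ with $\alpha=1$. Let $G\subseteq Z^*\times Y^*$ be the resulting set and $f$ the map of Example \ref{ex:polar}. Then $Q=Z^*$, and $h$ is bounded on $B_{Z^*}$. If $\Lambda$ satisfies \eqref{eq:eps}, its graph over $B_{Z^*}$ lies in a multiple of $G$. Hence $\Lambda$ is not Lipschitz on any ball contained in $B_{Z^*}$.
\end{proof}

\end{document}
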